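\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{assum}{\bf Assumption}
\newtheorem{defn}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\At}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Exact Scope of Distributed Median Solvers for\\ Resilient State Estimation with Single-Output Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which single-output sensors can be fused by a distributed median solver without loss of resilience.
A catalog of sensor types is fixed, and a network may contain any number of copies of each type.
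For a constant state, a weighted median solver corrects $q$ attacks in every connected $2q$-redundant network if the catalog can be scaled to a totally unimodular matrix.
Otherwise, there is a $2q$-redundant network in which no choice of one memoryless residual law per type, convex or not, attains arbitrary accuracy.
If links can also be attacked, a convex solver attains the cut bound at every node of every network if and only if the common-basis assumption of Lee, Kim, and Shim holds.
For a general linear plant, unimodularity on each eigenspace yields a fully distributed observer.
It converges exponentially and semiglobally whenever the attacked sensors are a minority among those that see each eigenvector.
The same condition is necessary for convex mode-by-mode fusion to have this majority property.
\end{abstract}

\begin{IEEEkeywords}
resilient state estimation, distributed majority voting, blended dynamics, null-space property, total unimodularity, regular matroids
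\end{IEEEkeywords}

\section{Introduction}

When some sensors of a control system may be forged, the state has to be recovered by a vote among them.
Consider the plant
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=Ax+Bu,\\
y_i&=C_{\tau(i)}x+a_i,\qquad i\in\NN:=\{1,\dots,N\},
\end{align}
\end{subequations}
with state $x\in\R^n$, known input $u$, and scalar outputs $y_i$.
The nonzero rows $C_1,\dots,C_M$ form a {\em catalog} of sensor types, from which the plant is jointly observable.
The map $\tau$, which assigns a type to each sensor, is a {\em deployment}.
A type may be deployed many times or not at all.
We say that type $\tau$ {\em sees} $v\in\CC^n$ if $C_\tau v\ne0$.
The attack signals $a_i$ are locally integrable and otherwise arbitrary, and $\At:=\{i:a_i\not\equiv0\}$.
A vote should succeed under the following condition.

\begin{assum}\label{as:maj}
For every eigenvector $v\in\CC^n$ of $A$, fewer than half of the sensors that see $v$ belong to $\At$. \QEDB
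\end{assum}

If this fails, the attacker can produce data that have a second explanation with no more attacked sensors than the true one.
The usual formulation fixes a budget $|\At|\le q$.
Every such attack can be corrected only if the deployment is {\em $2q$-redundant}, that is, each eigenvector is seen by at least $2q+1$ sensors \cite{Fawzi}.
Together, these two conditions imply Assumption~\ref{as:maj}.

Lee, Kim, and Shim \cite{LKS} carry out the vote in a fully distributed way.
Each node runs a partial observer, corrects its estimate of $x$ by the signs of its own residuals, and is coupled to its neighbors $\NN_i$.
No node collects a majority of the data or searches over subsets of sensors, and only the following is asked of the network.

\begin{assum}\label{as:graph}
The communication graph is undirected and connected. \QEDB
\end{assum}

Their design needs the {\em common-basis assumption} \cite[Assumption~4]{LKS}: the unobservable subspaces $\UU_\tau$ of the pairs $(C_\tau,A)$ are spanned by subsets of a single basis.
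This assumption lets one choose the local residuals so that redundancy, which is necessary, implies the null-space property, which is sufficient.
The gap between the two conditions is left for further study in \cite[Remark~3]{LKS}.
Since the scheme is meant for plug-and-play operation, in which sensors join and leave, we ask for which catalogs this gap can be closed in {\em every} deployment.

Several related facts are known.
For given convex losses, resilience is characterized, up to a boundary case, in \cite{Han}.
Efficient reconstruction under $2q$-redundancy is possible when all geometric multiplicities equal one \cite{Mao,LiMo}, while the general distributed schemes of \cite{An,MaoTab} contain a combinatorial search.
For static measurements, $\ell_1$ methods are known to be exact for incidence matrices and, more generally, under total unimodularity \cite{Sou,Zhao}; see also \cite{ENV}.
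Sign couplings for median consensus and for robustness appear in \cite{FGP,BBJ}.
The positive halves of our static results rest on these ideas.
To our knowledge, the converses and the characterization for linear plants are new.

In this paper, we show that the answer is decided by one obstruction: four types that look in four different directions within a plane to which the other deployed types are blind.
\begin{itemize}
\item For a constant state, a catalog without this obstruction admits a finite-time solver under Assumptions~\ref{as:maj} and~\ref{as:graph} (Theorem~\ref{thm:solver}).
With the obstruction, some $2q$-redundant deployment defeats every choice of one memoryless law per type, including nonconvex and nongradient laws (Theorem~\ref{thm:conv}).
\item For a constant state and attacked links, the common-basis assumption is necessary and sufficient for a convex solver to attain the cut bound (Theorem~\ref{thm:link}).
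\item For any $A$, absence of the obstruction on each eigenspace gives a semiglobal, exponentially convergent observer under Assumptions~\ref{as:maj} and~\ref{as:graph} (Theorem~\ref{thm:obs}).
The eigenvalues may be nonreal, defective, and of any multiplicity.
The condition is necessary for convex fusion performed mode by mode (Theorem~\ref{thm:nec}).
\end{itemize}
The converses concern voting rules of the stated forms.
They do not apply to schemes that exchange further variables to run a search.

{\em Notation:}
We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms, and $r^*$ for the conjugate transpose of $r$.
For $s\in\CC$, $\sgn s=s/|s|$, with $\sgn0=0$; on vectors it acts entrywise.
A matrix is totally unimodular if all of its minors are $0$ or $\pm1$.
Solutions of discontinuous systems are understood in the sense of Filippov.
Sensors outside $\At$ are called honest, and $d_\tau$ is the number of honest sensors of type $\tau$ minus the number of attacked ones.
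Thus Assumption~\ref{as:maj} reads $\sum_{\tau:C_\tau v\ne0}d_\tau\ge1$ for every eigenvector $v$.

\section{Distributed Median Solver}\label{sec:static}

Except for the first subsection, which is used again later, this section treats a constant state: $A=0$ and $B=0$.
Then every nonzero vector is an eigenvector.

\subsection{Unimodular Catalogs}

Let $E$ be an $m$-dimensional subspace of $\R^n$ or $\CC^n$ in which every nonzero vector is seen by some type.

\begin{defn}\label{def:quad}
A {\em quadruple} on $E$ consists of $m-2$ auxiliary types whose common kernel $P$ in $E$ has dimension two, and four main types whose restrictions to $P$ are pairwise linearly independent.
The catalog is {\em unimodular} on $E$ if it has no quadruple there. \QEDB
\end{defn}

The name is explained by a classical result.

\begin{lem}\label{lem:tutte}
The catalog is unimodular on $E$ if and only if there are nonzero scalars $\rho_\tau$ and a basis of $E$ in which the forms $\rho_\tau C_\tau|_E$ are the rows of a real, totally unimodular matrix that contains $I_m$. \QEDB
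\end{lem}

\begin{IEEEproof}
A quadruple is a $U_{2,4}$ minor of the matroid of the forms $C_\tau|_E$.
By Tutte's theorems, a matroid has no such minor if and only if it is binary, and a matroid representable in characteristic zero is binary if and only if it has a totally unimodular representation \cite{Tutte}.
Two representations of a binary matroid over one field differ only by a change of basis and a scaling of the elements \cite{BL}; see also \cite[Ch.~6]{Oxley}.
Pivoting produces $I_m$ and preserves total unimodularity.
\end{IEEEproof}

The condition can be decided with polynomially many rank computations \cite{Truemper}.
It turns a majority in numbers into a majority in magnitudes.
The real case of the next lemma is the standard argument behind the exactness of $\ell_1$ methods, and the equivalence of the real and complex null-space properties is due to \cite{FG}.

\begin{lem}\label{lem:vote}
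Let $G$ be totally unimodular, with rows $G_\tau$, and let it contain $I_m$.
If $\sum_{\tau:G_\tau v\ne0}d_\tau\ge1$ for all nonzero $v\in\R^m$, then
$$\textstyle\sum_\tau d_\tau|G_\tau\xi|\ge\|\xi\|_\infty,\qquad\forall\xi\in\CC^m.$$
\end{lem}

\begin{IEEEproof}
Let $\xi$ be real.
Every vector of a real subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree in sign with its own \cite{Rock}.
By Cramer's rule, the vectors of minimal support in the range of $G$ are multiples of vectors with entries $0,\pm1$.
Hence $G\xi=\sum_kt_kGv_k$ without cancellation, where $t_k>0$ and each $Gv_k\ne0$ has entries $0,\pm1$.
It follows that
$$\textstyle\sum_\tau d_\tau|G_\tau\xi|=\sum_kt_k\sum_{\tau:G_\tau v_k\ne0}d_\tau\ge\sum_kt_k\ge\|\xi\|_\infty.$$
For complex $\xi$, apply this to $\re(e^{\mathrm j\theta}\xi)$ and integrate, using $|s|=\frac14\int_0^{2\pi}|\re(e^{\mathrm j\theta}s)|\,d\theta$.
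\end{IEEEproof}

\subsection{Attacks on Sensors}

Suppose that the catalog is unimodular on $\R^n$.
Scale the outputs and change coordinates so that the rows $C_\tau$ form the matrix of Lemma~\ref{lem:tutte}.
The solver is
\begin{equation}\label{eq:dms}
\dot x_i=C_{\tau(i)}^T\sgn(y_i-C_{\tau(i)}x_i)+\gamma\sum_{j\in\NN_i}\sgn(x_j-x_i).
\end{equation}
Let $e$ be the stack of the errors $e_i=x_i-x$.

\begin{thm}\label{thm:solver}
Let the catalog be unimodular on $\R^n$, let Assumptions~\ref{as:maj} and~\ref{as:graph} hold, and let $\gamma\ge N$.
Then every solution of \eqref{eq:dms} satisfies $x_i(t)=x$ for all $i\in\NN$ and all $t\ge\sqrt{Nn}\,\|e(0)\|$. \QEDB
\end{thm}

\begin{IEEEproof}
Let $\Delta$ be the sum of $\|e_i-e_j\|_1$ over the edges.
By connectivity, $\|e_i-e_l\|_1\le\Delta$ for any two nodes.
In the derivative of $\frac12\|e\|^2$, the coupling contributes $-\gamma\Delta$, an honest sensor contributes $-|C_{\tau(i)}e_i|$, and an attacked one contributes at most $|C_{\tau(i)}e_i|$.
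This bound is continuous in $e$, so it holds along Filippov solutions.
For any node $l$, Lemma~\ref{lem:vote} gives
$$\textstyle\frac{d}{dt}\frac12\|e\|^2\le-\sum_\tau d_\tau|C_\tau e_l|+(N-\gamma)\Delta\le-\|e_l\|_\infty.$$
Taking the largest $\|e_l\|_\infty$, we get $\frac d{dt}\|e\|\le-1/\sqrt{Nn}$ while $e\ne0$.
\end{IEEEproof}

For the converse, we admit all solvers of the form
\begin{equation}\label{eq:gen}
\dot x_i=\phi_{\tau(i)}(y_i-C_{\tau(i)}x_i)+k_i(t),\qquad\textstyle\sum_ik_i(t)=0.
\end{equation}
Here a {\em law} $\phi_\tau:\R\to\R^n$ is any function with finite one-sided limits everywhere.
At a jump, it may take any value on the segment between the two limits.
The locally integrable signals $k_i$ may come from any coupling that conserves $\sum_ix_i$, such as diffusive or sign coupling on an undirected graph.

We say that the laws {\em tolerate $q$ attacks} on a deployment if the following holds.
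For every $x$, every initial condition, every constant attack with $|\At|\le q$, and every $\eta>0$, some coupling yields a solution with $\limsup_{t\to\infty}\|x_i(t)-x\|\le\eta$ for all $i$.
This is a weak requirement, since the coupling may depend on $\eta$ and even on the attack.

Given a quadruple and an integer $k\ge1$, its {\em test deployment} has $15k$ copies of each auxiliary type and $5k$ copies of each main type.
A nonzero vector of $E$ is seen by an auxiliary type or by at least three main types, hence by at least $15k$ sensors.
This is enough redundancy for $q=7k$.

\begin{thm}\label{thm:conv}
Let the catalog have a quadruple on $\R^n$.
\begin{enumerate}
\item For every $k\ge1$, no laws tolerate $7k$ attacks on the test deployment, even if they are designed for it.
\item Let the laws be continuous, odd, and of at most linear growth.
For every $r>0$, there are a deployment and an attack satisfying Assumption~\ref{as:maj} for which the blended dynamics
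\begin{equation}\label{eq:blend}
\textstyle\dot\xi=\frac1N\sum_i\phi_{\tau(i)}(y_i-C_{\tau(i)}\xi)
\end{equation}
has a solution with $\limsup_{t\to\infty}\|\xi(t)-x\|\ge r$. \QEDB
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{rem}
By Theorems~\ref{thm:solver} and~\ref{thm:conv}, a catalog is unimodular if and only if, for every $q$, every $2q$-redundant deployment admits laws that tolerate $q$ attacks.
It suffices to ask this for $q=7$.
The loss does not vanish in large networks, since the fraction that can be tolerated in the test deployments is below $7/15$.
Part 2 shows that, for the majority property, smoothing the laws and accepting a fixed error does not help. \QEDB
\end{rem}

\subsection{Attacks on Sensors and Links}

In this subsection, a network is a connected graph that may have parallel links, and a node may carry any number of sensors, including none.
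With $h(i)$ the node that carries sensor $i$, a {\em convex solver} is the gradient flow of
$$J=\sum_if_{\tau(i)}(y_i-C_{\tau(i)}x_{h(i)})+\sum_{\text{links }\{h,h'\}}\psi(x_h-x_{h'}).$$
The losses $f_\tau$ and $\psi$ are finite, convex, and even, vanish exactly at zero, and are the same for all networks.
An attacked link delivers forged constants $s$ and $s'$ to its two ends, so its term becomes $\psi(x_h-s)+\psi(x_{h'}-s')$.
The rest points of the flow are the minimizers of $J$.

A node is {\em $q$-protected} if, for every set $S$ of nodes containing it and every $v\ne0$, the links leaving $S$ and the sensors in $S$ that see $v$ number at least $2q+1$ in total.
Otherwise, attacks on the two halves of these components make $x$ and $x+v$ indistinguishable within $S$ (compare \cite{MS}).
A convex solver {\em attains the cut bound} if, for every network, every $q$, and every constant attack on at most $q$ sensors and links in total, each minimizer has $x_h=x$ at every $q$-protected node $h$.

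\begin{thm}\label{thm:link}
Some convex solver attains the cut bound if and only if the catalog satisfies the common-basis assumption, that is, its rows have exactly $n$ distinct directions. \QEDB
\end{thm}

\begin{IEEEproof}
We may take $x=0$.
With $n$ directions, choose coordinates in which each type measures one entry, and take $f_\tau=|\cdot|$ and $\psi=\|\cdot\|_1$.
Suppose that a minimizer has a positive $l$-th entry at a protected node.
Let $S$ be the set of all nodes with positive $l$-th entry, and lower this entry on $S$ at unit rate.
Without attack, each link leaving $S$ and each sensor of entry $l$ in $S$ would contribute $-1$ to the rate of change of $J$.
Each attacked sensor or link raises the total by at most $2$.
So the rate is at most $-(2q+1)+2q<0$, a contradiction.
Negative entries are treated in the same way.

Now suppose that there are more than $n$ directions.
Choose a basis of types and a further type whose expansion involves at least two basis members.
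Two such members and the further type are pairwise independent on the common kernel of the other $n-2$ members.
Hence there are distinct lines $X_1,X_2,X_3$, each the common kernel of $n-1$ types, and nonzero $v_j\in X_j$ with $v_1+v_2+v_3=0$.

An $X_j$-node carries $2q+1$ sensors of each of the types defining $X_j$.
An anchor carries $2q+1$ sensors of every type.
In both networks below, a root is joined to an anchor by $q\ge1$ links.
All of these links are attacked, and they deliver $s$ to the root and $0$ to the anchor.
The cost $J$ is coercive, and the root is $q$-protected.
If the cut bound is attained, the root is at $0$ in a minimizer, so $\min J\ge q\psi(s)$.

In the first network, the root is an $X_j$-node with $q+1$ links to an $X_l$-node, $l\ne j$.
Evaluate $J$ with the root at $s\in X_j$, the other node at $w\in X_l$, and the anchor at $0$.
This gives $(q+1)\psi(s-w)\ge q\psi(s)$.
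Letting $q\to\infty$,
\begin{equation}\label{eq:l1}
\psi(s-w)\ge\psi(s),\qquad s\in X_j,\ w\in X_l.
\end{equation}
Thus $\psi(v_3)=\psi(v_1+v_2)\ge\psi(v_1)$, and by symmetry the three numbers $\psi(v_j)$ have a common value $\psi_0>0$.
By \eqref{eq:l1} and convexity,
\begin{equation}\label{eq:l2}
\psi(v_1-v_2)=\psi(2v_1+v_3)\ge\psi(2v_1)\ge2\psi_0.
\end{equation}

In the second network, $q=2k-1$ and the root has no sensor.
It forms a triangle with an $X_1$-node and an $X_2$-node, with $k$ links on each side.
The root, alone or with one of these two nodes, has $2k+q=2q+1$ outgoing links.
Every other set containing it has enough sensors, so the root is indeed protected.
Evaluate $J$ with the root at $s=v_1-v_2$, the two nodes at $v_1$ and $-v_2$, and the anchor at $0$.
By \eqref{eq:l2}, $3k\psi_0\ge(2k-1)2\psi_0$, which is false for $k\ge3$.
\end{IEEEproof}

\section{Distributed Resilient State Estimation}\label{sec:dyn}

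\subsection{Applicable Class of Systems}

We return to the plant \eqref{eq:sys}, with one sensor per node and trusted links.
Let $E_\lambda=\ker(A-\lambda I)\subset\CC^n$.

\begin{assum}\label{as:class}
The catalog is unimodular on $E_\lambda$ for every eigenvalue $\lambda$ of $A$. \QEDB
\end{assum}

Nothing is required of the generalized eigenvectors.

\begin{rem}
The common-basis assumption implies Assumption~\ref{as:class}.
Indeed, it makes the lattice generated by the $\UU_\tau$ distributive.
The same is then true of their parts in one generalized eigenspace, because invariant subspaces split along these spaces.
Given a quadruple, intersect the parts belonging to the auxiliary types with that of the $j$-th main type, and call the result $X_j$.
Any two of these invariant subspaces share no eigenvector, so they meet only at zero.
Yet $X_3\cap(X_1+X_2)\ne\{0\}$, which contradicts distributivity. \QEDB
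\end{rem}

Let $\rho_{\tau\lambda}$ be the scalars of Lemma~\ref{lem:tutte} for $E_\lambda$, and let $\Pi_\lambda$ be the spectral projector of $\lambda$.
For a parameter $R>0$, define
\begin{equation}\label{eq:p}
\begin{split}
r_{\tau\lambda k}&=R^k\rho_{\tau\lambda}C_\tau(A-\lambda I)^k\Pi_\lambda,\quad 0\le k<n,\\
p_\tau(\xi)&=\textstyle\sum_{\lambda,k}|r_{\tau\lambda k}\xi|,\qquad\xi\in\R^n.
\end{split}
\end{equation}
Since $\Pi_\lambda$ is a polynomial in $A$, the seminorm $p_\tau$ vanishes on $\UU_\tau$.
It therefore involves only what a sensor of type $\tau$ can estimate alone.

\begin{lem}\label{lem:margin}
Under Assumption~\ref{as:class}, there are $\alpha,\beta>0$, depending only on $A$ and the scaled catalog, such that Assumption~\ref{as:maj} and $R\ge\beta N$ imply
$$\textstyle\sum_\tau d_\tau p_\tau(\xi)\ge\alpha\|\xi\|,\qquad\forall\xi\in\R^n.$$
\end{lem}

\begin{IEEEproof}
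Put $D_\lambda(w)=\sum_\tau d_\tau|\rho_{\tau\lambda}C_\tau w|$ for $w\in\CC^n$.
By Lemmas~\ref{lem:tutte} and~\ref{lem:vote}, there is $\alpha>0$, independent of the deployment and the attack, with $D_\lambda(w)\ge2\alpha\|w\|$ on every $E_\lambda$.
The Lipschitz constant of $D_\lambda$ is at most a fixed multiple of $N$.
The distance from $w$ to $E_\lambda$ is at most a fixed multiple of $\|(A-\lambda I)w\|$.
Comparing $w$ with its nearest point in $E_\lambda$, we obtain, for some fixed $\beta>0$,
$$D_\lambda(w)\ge2\alpha\|w\|-\alpha\beta N\|(A-\lambda I)w\|.$$
Let $w_k=(A-\lambda I)^k\Pi_\lambda\xi$, so that $w_n=0$.
For $R\ge\beta N$,
\begin{align*}
\sum_{k<n}R^kD_\lambda(w_k)&\ge\alpha\sum_{k<n}\big(2R^k\|w_k\|-R^{k+1}\|w_{k+1}\|\big)\\
&\ge\alpha\|\Pi_\lambda\xi\|.
\end{align*}
Summing over $\lambda$ proves the claim.
\end{IEEEproof}

\subsection{Proposed Distributed Resilient State Observer}

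Let the columns of $V_\tau$ be an orthonormal basis of $\UU_\tau^\perp$.
Choose $L_\tau$ so that $V_\tau^TAV_\tau-L_\tau C_\tau V_\tau$ is Hurwitz, and let $\mu>0$ be such that all eigenvalues of these matrices have real part below $-\mu$.
A node $i$ of type $\tau$ runs the partial observer used in \cite{LKS},
\begin{equation}\label{eq:z}
\dot z_i=V_\tau^T(AV_\tau z_i+Bu)+L_\tau(y_i-C_\tau V_\tau z_i),
\end{equation}
followed by
\begin{equation}\label{eq:obs}
\begin{split}
\dot{\hat x}_i={}&A\hat x_i+Bu+\kappa\,\sigma_\tau(V_\tau z_i-\hat x_i)\\
&+\kappa\gamma\textstyle\sum_{j\in\NN_i}\sgn(\hat x_j-\hat x_i).
\end{split}
\end{equation}
Here
$$\textstyle\sigma_\tau(\xi)=\sum_{\lambda,k}\re\big(r_{\tau\lambda k}^*\sgn(r_{\tau\lambda k}\xi)\big)$$
is a subgradient of $p_\tau$.
Only $\hat x_i\in\R^n$ is transmitted.

\begin{thm}\label{thm:obs}
Let Assumption~\ref{as:class} hold.
For every $\bar N$ there are $R,\gamma,c,c'>0$ with the following property.
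Take any deployment with $N\le\bar N$, and any attack and graph satisfying Assumptions~\ref{as:maj} and~\ref{as:graph}.
Let $b>0$ bound $\|\hat x_i(0)-x(0)\|$ for all $i$ and $\|z_i(0)-V_{\tau(i)}^Tx(0)\|$ for all honest $i$.
If $\kappa\ge c'b$, then every solution of \eqref{eq:sys}, \eqref{eq:z}, and \eqref{eq:obs} exists for all $t\ge0$ and satisfies
$$\|\hat x_i(t)-x(t)\|\le c\,b\,e^{-\mu t},\qquad\forall i\in\NN.$$
If $A+A^T\le0$, the errors tend to zero for every $\kappa>0$ and every initial condition. \QEDB
\end{thm}

\begin{IEEEproof}
The correction terms in \eqref{eq:obs} are bounded, so solutions exist for all time.
Take $R=\beta\bar N$.
Choose $\Lambda>0$ with $p_\tau\le\Lambda\|\cdot\|_1$ for all $\tau$, and take $\gamma=\bar N\Lambda$.
Let $e_i=\hat x_i-x$ and $\delta_i=V_{\tau(i)}z_i-x$.
Since $p_\tau$ vanishes on $\UU_\tau$, the honest partial observers give
$$\textstyle\varepsilon(t):=\sum_{i\notin\At}p_{\tau(i)}(\delta_i(t))\le c_1be^{-\mu t},$$
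where $c_1$ depends on the deployment only through $\bar N$.

We have $\xi^T\sigma_\tau(\xi)=p_\tau(\xi)$ and $|w^T\sigma_\tau(\xi)|\le p_\tau(w)$ for all real $\xi$ and $w$.
Hence
$$e_i^T\sigma_\tau(\delta_i-e_i)\le\min\{p_\tau(e_i),\ 2p_\tau(\delta_i)-p_\tau(e_i)\}.$$
Use the first bound at attacked nodes and the second at honest ones.
With $\Delta$ as in the proof of Theorem~\ref{thm:solver}, for every node $l$,
\begin{align*}
\tfrac d{dt}\tfrac12\|e\|^2\le{}&\|A\|\|e\|^2-\kappa\textstyle\sum_\tau d_\tau p_\tau(e_l)\\
&+\kappa(N\Lambda-\gamma)\Delta+2\kappa\varepsilon.
\end{align*}
Choose $l$ with the largest $\|e_l\|$ and put $\bar\alpha=\alpha/\sqrt{\bar N}$.
Lemma~\ref{lem:margin} yields
\begin{equation}\label{eq:lyap}
\tfrac d{dt}\tfrac12\|e\|^2\le\|A\|\|e\|^2-\kappa\bar\alpha\|e\|+2\kappa\varepsilon.
\end{equation}
Set
$$c=\max\{\sqrt{\bar N},8c_1/\bar\alpha\},\qquad c'=4c\max\{\|A\|,\mu\}/\bar\alpha.$$
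Suppose that $cbe^{-\mu t}<\|e\|\le2cb$.
Then the first and last terms on the right of \eqref{eq:lyap} are at most $\kappa\bar\alpha\|e\|/2$ and $\kappa\bar\alpha\|e\|/4$, respectively.
Therefore
$$\tfrac d{dt}\|e\|\le-\kappa\bar\alpha/4\le-\mu cb.$$
It follows that $\|e(t)\|-cbe^{-\mu t}$, which is nonpositive at $t=0$, cannot become positive.

If $A+A^T\le0$, the first term on the right of \eqref{eq:lyap} can be dropped.
Then $\frac d{dt}\|e\|\le-\kappa\bar\alpha/2$ whenever $\|e\|>4\varepsilon/\bar\alpha$.
Since $\varepsilon\to0$, the last claim follows.
\end{IEEEproof}

The design uses the catalog and the bounds $\bar N$ and $b$.
It does not use $q$, the graph, or the number of sensors of each type.

\begin{rem}
The proof also covers some multi-output sensor banks.
Suppose that each $E_\lambda$ has a direct sum decomposition along which the kernel of every bank splits.
Suppose also that, on each summand, every bank has rank at most one and the resulting forms are unimodular.
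Each form is a combination of the rows of its bank, and using all these combinations in \eqref{eq:p} leaves the proofs unchanged.
This applies to any banks if all geometric multiplicities equal one.
It also applies to any plant with at most three types of banks, because three subspaces decompose into one-dimensional pieces and planes with three lines \cite{GP}. \QEDB
\end{rem}

\subsection{Necessity for Convex Fusion}

Let $\mathcal X_\lambda$ be the real generalized eigenspace of $\{\lambda,\bar\lambda\}$.
The reconstruction problem splits along these spaces \cite{Mao}.
Sensor $i$ supplies a local estimate $\zeta_i\in\mathcal X_\lambda$, which is correct modulo $\UU_{\tau(i)}$ if the sensor is honest.
A {\em convex fusion} of this mode minimizes
$$\textstyle\sum_if_i(\zeta_i-\xi),\qquad\xi\in\mathcal X_\lambda,$$
where each $f_i$ is finite, convex, even, and invariant under shifts in $\UU_{\tau(i)}\cap\mathcal X_\lambda$.
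The losses may depend on the deployment and may differ between sensors of one type.
The fusion {\em withstands} a set $\At$ if minimizers exist and all lie in a bounded set that does not depend on $\zeta_i$, $i\in\At$.
Under Assumption~\ref{as:class}, Lemma~\ref{lem:margin} shows that the losses $p_{\tau(i)}$ withstand every set satisfying Assumption~\ref{as:maj}, with zero error.

\begin{thm}\label{thm:nec}
Let the catalog have a quadruple on $E_\lambda$.
Then there is a deployment on which every convex fusion of this mode fails to withstand some set $\At$ that satisfies Assumption~\ref{as:maj} for the eigenvectors of $\lambda$.
If $\lambda$ is real, one can take any test deployment and $|\At|\le7k$. \QEDB
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:nec}.
\end{IEEEproof}

The statement has to be made mode by mode.
For example, if each type has an eigenvector that no other type sees, then Assumption~\ref{as:maj} forces $d_\tau\ge1$ for all $\tau$, and any weights work.

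\begin{rem}\label{rem:complex}
For nonreal $\lambda$, the majority condition in Theorem~\ref{thm:nec} cannot be replaced by a budget.
Take the forms $w_1$, $w_2$, $w_1-w_2$, and $w_1-e^{\mathrm j\pi/3}w_2$ on $\CC^2$.
Any three satisfy a linear relation with coefficients of modulus one.
So their moduli, sorted as $s_1\ge\dots\ge s_4$, obey $s_1\le s_3+s_4$, and all coefficients in
\begin{align*}
s={}&(s_1-s_2)(2,1,1,1)+(s_2-s_4)(1,1,1,0)\\
&+(s_2-s_3)(1,1,0,1)+(s_3+s_4-s_1)(1,1,1,1)
\end{align*}
are nonnegative.
Under $2q$-redundancy and $|\At|\le q$, each of these four vectors has inner product at least one with $d$.
For the first, note that $q_1$ attacks on the first type give $d_1\ge-q_1$ and $d_2+d_3+d_4\ge2q_1+1$.
Hence this quadruple has the null-space property for every admissible budget. \QEDB
\end{rem}

\section{Examples}

{\em Cases excluded in \cite{LKS}:}
Items 4 and 8 of \cite[Appendix~B]{LKS} give two plants without a common basis, one with a Jordan block and one with repeated imaginary eigenvalues.
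In both, the eigenspaces are planes on which the sensors have three distinct directions, so Theorem~\ref{thm:obs} applies.
In the first, the forms are $(1,1)$, $(1,-1)$, and $(1,2)$.
Since $3(1,1)=(1,-1)+2(1,2)$, the weights are $3$, $1$, and $2$.

{\em Relative measurements:}
Consider $m$ identical agents with states $\chi_1,\dots,\chi_m$, so that $A=I_m\otimes A_0$, and let $(c_0,A_0)$ be observable with $c_0$ a row.
Each sensor measures $c_0(\chi_j-\chi_l)$, where $\chi_0=0$ is a reference.
Every eigenspace has dimension $m$, and on it the catalog is a multiple of a reduced incidence matrix.
Thus Assumption~\ref{as:class} holds, whereas a cycle of length at least three in the measurement graph rules out a common basis.
The observer corrects $q$ attacks whenever this graph on $\{0,\dots,m\}$ is $(2q+1)$-edge-connected, which is exactly $2q$-redundancy.
The communication graph only has to be connected.

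{\em Four directions:}
Let a constant $(\xi_1,\xi_2)$ be measured by five copies each of $\xi_1$, $\xi_2$, $\xi_1+\xi_2$, and $\xi_1-\xi_2$.
An exhaustive search corrects seven attacks on these twenty sensors, but no laws in \eqref{eq:gen} tolerate seven.
More generally, any $m+2$ forms in general position on an eigenspace of dimension $m\ge2$ form a quadruple.

\section{Conclusion}

For single-output sensors and a constant state, a memoryless distributed vote uses the full redundancy of every deployment exactly when the catalog is unimodular.
When links can be attacked, the common-basis assumption becomes the exact condition for convex solvers.
For linear plants, unimodularity on the eigenspaces gives a fully distributed observer under the majority condition, and it is necessary for convex mode-by-mode fusion.
We have not classified sensor banks of higher rank.
We have also not classified the catalogs that are lossless at a nonreal eigenvalue for budgets only, a class that Remark~\ref{rem:complex} shows to be larger.

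\appendix

\subsection{Four Forms on a Plane}

\begin{lem}\label{lem:four}
Let $\ell_1,\dots,\ell_4$ be linear forms on a two-dimensional space that vanish together only at the origin.
\begin{enumerate}
\item Over $\R$, the inequality $5|\ell_1|\le|\ell_2|+5|\ell_3|+5|\ell_4|$ cannot hold at all points for all orderings of the forms.
\item Over $\CC$, the same is true of $9|\ell_1|\le5(|\ell_2|+|\ell_3|+|\ell_4|)$. \QEDB
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) Suppose that it holds.
At a nonzero point where one form vanishes, let $s\ge s'\ge s''$ be the moduli of the others.
Then $s>0$ and $5s\le s'+5s''$, so $s''\ge\frac45s$.
Hence the forms are pairwise independent, and $D_{ij}=|\det(\ell_i,\ell_j)|$ satisfies $D_{ij}\ge\frac45D_{il}$ for distinct $i,j,l$.
After relabeling, the Pl\"ucker identity gives
$$D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}\ge\tfrac{32}{25}D_{13}D_{24},$$
which is impossible.

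2) Choose coordinates with $\sum_j|\ell_j(w)|^2=\|w\|^2$.
Then $\sum_j\|\ell_j\|^2=2$.
So, after relabeling, $|\ell_1(w)|^2\ge\frac12$ at some unit vector $w$.
There, the Cauchy--Schwarz inequality gives $|\ell_2|+|\ell_3|+|\ell_4|\le\sqrt3\,|\ell_1|$.
Since $5\sqrt3<9$, the inequality fails.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Take $x=0$.
In each part, we suppose that the statement is false.
We then construct vectors $g_\tau$, one for each type of the test deployment, that span $\R^n$ and satisfy
\begin{equation}\label{eq:nsp}
\textstyle\sum_{i\in\At}|w^Tg_{\tau(i)}|\le\sum_{i\notin\At}|w^Tg_{\tau(i)}|
\end{equation}
for all $w\in\R^n$ and all $|\At|\le7k$.
This is impossible.
Indeed, restrict $w$ to a plane orthogonal to the vectors of the $n-2$ auxiliary types.
On it, the forms $w^Tg_\tau$ of the main types vanish together only at the origin.
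Attacking $5k$ copies of one main type and $2k$ of another turns \eqref{eq:nsp} into the inequality excluded by Lemma~\ref{lem:four}, part 1.

{\em Part 1.}
Let $\Phi_\tau(s)$ be the segment between the one-sided limits of $\phi_\tau$ at $s$.
Fix a constant attack with $|\At|\le7k$ and a number $\eta>0$.
For a suitable solution, each residual eventually stays within $\eta$ of $a_i$, and $\sum_ix_i$ stays bounded.
The couplings cancel, so $\sum_i\dot x_i$ eventually lies in the compact convex set
$$\textstyle K_\eta=\sum_i\overline{\mathrm{co}}\bigcup_{|s-a_i|\le\eta}\Phi_{\tau(i)}(s).$$
Its time average tends to zero, hence $0\in K_\eta$.
Letting $\eta\to0$, we get
\begin{equation}\label{eq:rest}
\textstyle0\in\sum_i\Phi_{\tau(i)}(a_i).
\end{equation}

Write $\phi_\tau(0^\pm)=\bar\phi_\tau\pm g_\tau$ and $\bar\phi=\sum_i\bar\phi_{\tau(i)}$.
Let each attacked $a_i$ tend to zero from a side of our choice.
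By \eqref{eq:rest}, for all choices of signs,
$$\textstyle\bar\phi+\sum_{i\in\At}\pm g_{\tau(i)}\in\sum_{i\notin\At}[-1,1]\,g_{\tau(i)}.$$
Multiply by $w^T$ and choose the signs so that all terms on the left have one sign.
This gives \eqref{eq:nsp}.

Suppose that some $w\ne0$ is orthogonal to all $g_\tau$.
Without attack, \eqref{eq:rest} gives $w^T\bar\phi=0$.
With one attacked sensor, it gives $w^T\phi_\tau(s)=w^T\bar\phi_\tau$ at each continuity point $s$ of each deployed law.
Such points are dense, so $w^T\Phi_\tau(s)=\{w^T\bar\phi_\tau\}$ for all $s$.
Then $w^T\sum_ix_i$ is constant along every solution of \eqref{eq:gen}.
This contradicts accuracy from arbitrary initial conditions, so the $g_\tau$ span $\R^n$.

{\em Part 2.}
Suppose that, under Assumption~\ref{as:maj}, every solution of \eqref{eq:blend} eventually stays in the ball $\|\xi\|\le r$.
Let $\mathcal G_\tau$ be the span of the values of $\phi_\tau$, and consider any $n$ independent types.
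Their spaces $\mathcal G_\tau$ sum to $\R^n$.
Otherwise, \eqref{eq:blend} with one honest copy of each type would have a conserved linear function.

No $n-1$ of these spaces sum to $\R^n$.
To see this, suppose that they do, and choose $\xi$ with $\|\xi\|>r$ that is not seen by the corresponding $n-1$ types.
The finite sums of values of their laws form a path-connected subgroup of $\R^n$.
Such a subgroup is a linear subspace \cite{Hayashida}, so here it is $\R^n$.
Thus the term of one honest sensor of the remaining type at $\xi$ can be canceled by finitely many attacked sensors of the other types, with constant attacks.
Add honest sensors of those types until each type has an honest majority.
They contribute $\phi_\tau(0)=0$.
Now Assumption~\ref{as:maj} holds and $\xi$ is a rest point, a contradiction.

Consequently, when the $n$ spaces are added in any order, each raises the dimension by at least one.
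So each of them is a line.
This applies to every type of the quadruple, and we can write
$$\{\phi_\tau(-C_\tau\xi):\|\xi\|\le r\}=[-1,1]\,g_\tau.$$
In the test deployment, let the attacked sensors hold their residuals at arbitrary constants $s_i$.
That is, solve \eqref{eq:blend} with these constant terms and put $a_i(t)=s_i+C_{\tau(i)}\xi(t)$.
Time averaging gives
$$\textstyle\sum_{i\in\At}\phi_{\tau(i)}(s_i)\in\sum_{i\notin\At}[-1,1]\,g_{\tau(i)},$$
which implies \eqref{eq:nsp}.
With one attacked sensor, it also shows that each $\mathcal G_\tau$ lies in the span of the vectors $g_\tau$.
Hence these vectors span $\R^n$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

For real $\lambda$, use the test deployment and call $\At$ admissible if $|\At|\le7k$.
In this case, take the plane $P$ of the quadruple to be real.
For nonreal $\lambda$, deploy $27$ copies of each auxiliary type and $9$ of each main type.
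In this case, call $\At$ admissible if it satisfies Assumption~\ref{as:maj} on $E_\lambda$.
Suppose that a convex fusion withstands all admissible sets, and let the true state be zero.

We first pass to slopes at infinity, following \cite{Han}.
Let $\pi_i(v)=\lim_{t\to\infty}f_i(tv)/t$.
For every $\xi$, the increment $f_i(\xi+(s+1)v)-f_i(\xi+sv)$ is nondecreasing in $s$ and tends to $\pi_i(v)$.
Let the attacked sensors report $tv$, and let $\xi_t$ be a minimizer.
Along a sequence $t\to\infty$, the $\xi_t$ converge to some $\xi$.
The cost at $\xi_t+v$ is not smaller than the cost at $\xi_t$.
By evenness and the monotonicity of the increments, for every $s$,
\begin{multline*}
\sum_{i\in\At}\big[f_i((s+1)v-\xi)-f_i(sv-\xi)\big]\\
\le\sum_{i\notin\At}\big[f_i(\xi+v)-f_i(\xi)\big].
\end{multline*}
The right side is finite and does not depend on $s$.
Since single sensors are admissible, every $\pi_i$ is finite, and hence a seminorm.
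Letting $s\to\infty$,
\begin{equation}\label{eq:rec}
\textstyle\sum_{i\in\At}\pi_i(v)\le\sum_{i\notin\At}\pi_i(v).
\end{equation}
The $\pi_i$ do not all vanish at any $v\ne0$, since the set of minimizers would then be unbounded.

Take $v=\re w$ with $w\in P$.
If $C_{\tau(i)}w=0$, then $v\in\UU_{\tau(i)}$ and $\pi_i(v)=0$.
So the auxiliary types drop out of \eqref{eq:rec}, and for a main type $\pi_i(v)$ depends only on $C_{\tau(i)}w$.
For real $\lambda$, it equals $\omega_i|C_{\tau(i)}w|$ with $\omega_i\ge0$.
For nonreal $\lambda$, it takes this form after we replace $w$ by $e^{\mathrm j\theta}w$ and average over $\theta$, which preserves \eqref{eq:rec}.
For the $j$-th main type, let $\ell_j$ be its form on $P$ multiplied by the mean of $\omega_i$ over its copies.
Since $\re w\ne0$ for nonzero $w\in P$, the forms $\ell_j$ vanish together only at the origin.

For real $\lambda$, average \eqref{eq:rec} over all sets made of the $5k$ copies of one main type and $2k$ copies of a given second one.
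The result is the inequality excluded by Lemma~\ref{lem:four}, part 1.

For nonreal $\lambda$, use the sets made of the $9$ copies of one main type and $2$ copies of each of the other three.
The main types then have $d=(-9,5,5,5)$.
An eigenvector outside $P$ has balance at least $27-9$, and one in $P$ has balance at least $-9+5+5=1$.
So these sets are admissible.
Averaging \eqref{eq:rec} over them gives the inequality excluded by Lemma~\ref{lem:four}, part 2. \hfill$\blacksquare$

\end{document}
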